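# Online Allocation with Unknown Supply and Arbitrary Joint Shipping Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Relief and vaccine networks stock their sites before demand is known, from a supply that may stop without warning. Neoh, Choo, Yue and Tambe showed that the optimal competitive ratio for this task is $4/3$ when each site has its own trucks. They asked what happens in hierarchical networks and when commodities share vehicles. We study this question for every monotone subadditive shipping cost, with several commodities and arbitrary unknown supply arrivals. The answer depends on storage. If each of $n$ sites may hold $\sigma$ times as much stock as in the clairvoyant plan, the optimal competitive ratio is
$$\max\{4/3,\ n^{1/\sigma}\}^{1+o(1)}\qquad\text{as }\sigma\to\infty,$$
uniformly in $n\ge2$. A deterministic policy attains this bound, and no randomized policy beats it. In particular, a storage factor of $\log_{4/3}n+O(\delta^{-1/2})$ gives ratio $4/3+\delta$ for every such shipping cost, and the leading term is optimal.

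## 1 Introduction

A vaccine truck rarely serves one clinic or carries one product. It shares a trunk road with other deliveries, carries a mixed load, and stops at several small refrigerators. The cost of supplying a site therefore depends on what else is shipped at the same time. A planner who knew future demand could group deliveries well. A real planner must group them before demand arrives, while also rationing a supply of unknown size.

Neoh, Choo, Yue and Tambe [NCYT26] isolated the rationing problem as *Online Shared Supply Allocation* (OSSA) and proved that its optimal competitive ratio is $4/3$. In their model, site $i$ has dedicated trucks of capacity $c_i$ and cost $w_i$. Both their policy and their description of the optimum rest on the unit cost $w_i/c_i$. They leave open the extension to hierarchical networks and to commodities that share vehicles.

We study *Joint OSSA* (Definition 1), in which a vector $\ell$ of deliveries costs $F(\ell)$ for an arbitrary monotone subadditive function $F$. Two difficulties appear. First, a site has no unit cost on which to base a rationing rule. Second, foresight now reduces transport costs even when supply is ample. We determine how much extra storage compensates for the lack of foresight.

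**Relation to prior models.** Online joint replenishment allows general subadditive costs, but it serves requests after they arrive. Without knowledge of deadlines, its competitive ratio is $\sqrt n$ up to logarithmic factors [LUX23, Tou23, ELP+24]. In Joint OSSA, stock must arrive before demand, shortages are permanent, and supply is unknown. Section 3 gives more detail.

**Our contributions.** Let the online policy hold $\sigma$ times as much stock at each site as the offline benchmark.

- **One policy for all shipping costs.** We give a deterministic policy, Price-Ladder Allocation (PLA), which computes its own unit prices and rations against them. It has ratio $4/3+\delta$ with $\sigma=\log_{4/3}n+O(\delta^{-1/2})$. This factor does not depend on the costs, vehicle capacities, network depth, number of commodities or supply (Theorem 5).
- **Matching lower bounds.** The optimal ratio is $\max\{4/3,n^{1/\sigma}\}^{1+o(1)}$, even for randomized policies (Theorem 8). For example, if $\sigma\sim c\ln n$, it converges to $\max\{4/3,e^{1/c}\}$. Thus the losses from unknown supply and from joint shipping do not compound.
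- **Storage matters in ordinary networks.** On trees with a fixed charge per edge, a constant ratio needs $\sigma=\Omega(\log n/\log\log n)$. If storage is unlimited for both the policy and the benchmark, a single type of multi-stop vehicle forces ratio $\sqrt n/2$ (Propositions 9 and 10).

The appendix contains all proofs not given in the main text.

## 2 Model

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The $i$th unit vector is $e_i$. Vectors are compared coordinatewise.

**Definition 1 (Joint OSSA).** A *system* has a hub and $n$ sites. Each site stores one commodity, so a location with several commodities counts as several sites. Site $i$ has an integer base storage $u_i\ge1$ and a penalty $p_i>0$ per lost unit. Sites of the same commodity have the same penalty. The shipping cost $F:\mathbb N^n\to\mathbb R_{\ge0}$ satisfies
$$F(0)=0,\qquad F(y)\le F(y+y')\le F(y)+F(y').$$
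An *input* is a finite sequence of demands $d_i^t\in\{0,\dots,u_i\}$ and of supply arrivals at the hub. The system is known in advance and the input is not. With $k_i^t$ denoting stock and $k_i^1=0$, deliveries $\ell^1,\ell^2,\dots\in\mathbb N^n$ have cost
$$\underbrace{\sum_t F(\ell^t)}_{\mathrm{transport}}+\underbrace{\sum_{t,i}p_i(d_i^t-k_i^t)_+}_{\mathrm{penalty}}.$$

**Online order of events.** Step $t$ has three parts.

1. **Demand realization.** Demand is observed and served from stock as far as possible. The rest is lost.
2. **Replenishment.** Any new supply reaches the hub, unseen by the policy. The policy requests $\tilde\ell^t$. Requests for a commodity are filled if the hub has enough of it. Otherwise the hub is *short*: it ships all it has of that commodity, divided arbitrarily subject to $\ell^t\le\tilde\ell^t$.
3. **Inventory update.** Stock becomes $k_i^{t+1}=(k_i^t-d_i^t)_++\ell_i^t$.

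The benchmark OPT knows the input and must keep $k_i^t\le u_i$. An online policy with integer *storage factor* $\sigma\ge1$ must keep $k_i^t\le\sigma u_i$. It has ratio $\alpha$ if
$$\mathbb E[\mathrm{cost}(\mathrm{ALG})]\le\alpha\cdot\mathrm{cost}(\mathrm{OPT})+\beta$$
on every input, where $\beta$ does not depend on the input. Let $\alpha^\star(n,\sigma)$ be the infimum of the ratios that randomized policies can achieve on every $n$-site system. It is nondecreasing in $n$. It is at least $1$, as inputs with no supply show.

**Scope of the assumptions.** The conditions on $F$ say that dropping cargo never costs more and that two delivery plans can run side by side. They cover the following cases.

- *Hierarchical networks.* Here $F(y)=\sum_e w_e\lceil y(T_e)/c_e\rceil$, where $y(T_e)$ is the total delivery below edge $e$ of a tree. Intermediate nodes transfer cargo but do not store it.
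- *Inventory routing.* Here $F(y)$ is the cost of the cheapest collection of tours that delivers $y$. Vehicles may differ in capacity, compartments, range and cost.
- *OSSA.* Here $F(y)=\sum_i w_i\lceil y_i/c_i\rceil$, all supply arrives at the start, and $d_i^t\le b_i$. The limit $u_i=b_i+c_i$ costs OPT nothing, because it can hold each truck back until stock falls below $b_i$.

## 3 Related Work

**Unknown shared supply.** The closest work is [NCYT26]. Its policy replaces a fraction $\min\{1,pc_i/(3w_i)\}$ of the demand at site $i$. We take three things from it: proportional replacement, the observation that an exhausted hub has served almost as much as OPT, and the two-site instance that gives the lower bound $4/3$.

**Joint replenishment and inventory routing.** Offline approximation algorithms for submodular and routing costs appear in [BO20]. Constant ratios are known for the classical online joint replenishment problem with backlog [BKL+13, MNR25]. For subadditive costs and unknown deadlines, Touitou [Tou23] and Ezra et al. [ELP+24] prove ratio $O(\sqrt{n\log n})$, and Le, Umboh and Xie [LUX23] prove a randomized lower bound of $\Omega(\sqrt n)$. These models have unlimited supply and no lost sales, and they do not study extra storage.

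**Resource augmentation and price rules.** Comparison with a benchmark that has less storage goes back to Sleator and Tarjan [ST85]. Larger buffers give near-optimal throughput in adversarial routing [ABS03]. Using queue lengths, or their exponentials, as prices is a standard technique [AL94, Nee10]. Ladders of reservation prices are used in $k$-search [LPS09], where the range of prices is given in advance. Matching individual units of stock to units of demand is also classical [MT08]. PLA uses all of these ideas.

To our knowledge, the guarantee for general $F$, the ladder that combines batching with rationing, and the matching lower bound are new. The set systems in that lower bound are relatives of superimposed codes [KS64].

## 4 Proportional Allocation with Price Ladders

We first describe prices that can take the place of $w_i/c_i$. We then give a policy that maintains them.

Number the demand units at site $i$ in order of arrival. Within a step, lower-numbered units are served first. Divide the site into $u_i$ *slots*, and assign its units to these slots cyclically. For a set $S$ of slots, let $y(S)\in\mathbb N^n$ count the slots of $S$ at each site. Write $i(r)$ for the site of unit $r$, and put
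$$f_i=F(u_ie_i)/u_i .$$

**A lower bound on the offline optimum.** Anything OPT delivers to site $i$ is used within the next $u_i$ units of demand. One delivery therefore serves at most one unit of each slot.

**Lemma 2 (Prices bound the optimum).** *Suppose each slot $a$ has a time-varying price $\mu(a)\ge0$ with the following properties.*

1. *At the end of each step, every set $S$ of slots satisfies $\mu(S):=\sum_{a\in S}\mu(a)\le F(y(S))$.*
2. *A slot's price rises only when one of its own units arrives.*

*Let $\mu_r$ be the price of the slot of unit $r$ just before $r$ arrives. If $A$ is the set of units served by OPT, then*
$$\sum_{r\in A}\mu_r\le\mathrm{transport}(\mathrm{OPT})\qquad\text{and}\qquad\sum_{r\in A}\frac{f_{i(r)}}{2n}\le\mathrm{transport}(\mathrm{OPT}).$$

**A price-ladder allocation policy.** Fix $\alpha>4/3$ and $\varepsilon>0$. Each site has a ladder with rungs $j=0,1,\dots$. Rung $j$ has a price $\mu_{i,j}$ and a replacement fraction
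$$\gamma_{i,j}=\min\{1,\ \alpha(1-\mu_{i,j}/p_i)_+\}.$$
The first two prices are
$$\mu_{i,0}=0,\qquad \mu_{i,1}=\min\{\varepsilon f_i/(2n),\ (\alpha-1)p_i\}.$$
For $j\ge1$, set
$$\mu_{i,j+1}=\begin{cases}\alpha\mu_{i,j}&\text{if }\gamma_{i,j}=1,\\[2pt] (\alpha-1)p_i/\gamma_{i,j}&\text{if }0<\gamma_{i,j}<1.\end{cases}$$
The ladder ends at the first rung with $\gamma_{i,j}=0$, if there is one. On that rung we read $\gamma_{i,j}\mu_{i,j+1}$ as $0$.

Each slot $a$ of site $i$ sits on a rung $x_a$ and has price $\mu(a)=\mu_{i,x_a}$. The rung counts the replacements that the policy has approved for this slot but not yet requested.

> **Algorithm 1: Price-Ladder Allocation (PLA)**
>
> Start with all rungs $x_a=0$ and all counters $N_{i,j}=0$. In each step:
>
> 1. For each arriving unit, let $i$ be its site, $a$ its slot, and $j=x_a$. Increase $N_{i,j}$ by one. If this increases $\lfloor\gamma_{i,j}N_{i,j}\rfloor$, *approve* the unit and raise $x_a$ by one.
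> 2. Set $\tilde\ell=0$. While some nonempty set $S$ of slots, all on positive rungs, has $\mu(S)\ge F(y(S))$, add $y(S)$ to $\tilde\ell$ and lower every slot of $S$ by one rung.
> 3. Request $\tilde\ell$.

Approval only decides whether a unit is replaced. Every unit is served if stock is on hand. The loop terminates because each iteration lowers a rung. The policy never uses any information about supply.

Define
$$\vartheta=\arccos\sqrt{\frac{\alpha}{4(\alpha-1)}}\in(0,\pi/3).$$
Call a rung *fractional* if $0<\gamma_{i,j}<1$.

**Lemma 3 (Properties of the ladder).** *Prices are nondecreasing along each ladder, and each ladder has at most $\pi/\vartheta-2$ fractional rungs. Every rung satisfies*
$$\gamma_{i,j}\mu_{i,j+1}\le(\alpha-1)p_i,\tag{1}$$
$$\gamma_{i,j}\mu_{i,j+1}+(1-\gamma_{i,j})p_i\le\alpha\mu_{i,j}+\frac{\varepsilon f_i}{2n}.\tag{2}$$

The constant $4/3$ enters here. On fractional rungs, the normalized price $z=\mu/p_i$ follows the map $z\mapsto(1-1/\alpha)/(1-z)$. This map has a real fixed point exactly when $\alpha\le4/3$. For larger $\alpha$, the price reaches the penalty after finitely many fractional rungs.

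If unit $r$ at site $i$ finds its slot on rung $j$, write $\gamma_r=\gamma_{i,j}$ and $h_r=\gamma_{i,j}\mu_{i,j+1}$. Call $r$ *early* if it arrives no later than the last step in which the hub is short of its commodity. Otherwise call it *late*. If the hub is never short of a commodity, all units of that commodity are late.

**Lemma 4 (Structural properties of PLA).** *Suppose that*
$$\sigma\ge\log_\alpha(1+2n/\varepsilon)+\pi/\vartheta.\tag{3}$$
*Then the following hold.*

1. ***Prices.*** *The prices satisfy the hypotheses of Lemma 2.*
2. ***Storage.*** *Stock at site $i$ never exceeds $\sigma u_i$.*
3. ***Transport.*** $\mathrm{transport}(\mathrm{PLA})\le\sum_r h_r$.
4. ***Penalty.***
$$\mathrm{penalty}(\mathrm{PLA})\le\sum_{r\text{ early},\ r\notin A}p_{i(r)}+\sum_{r\text{ late}}(1-\gamma_r)p_{i(r)}+2\sigma\sum_i p_iu_i .$$

## 5 The Optimal Ratio for Joint OSSA

The three lemmas reduce the analysis to one inequality per unit of demand.

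**Theorem 5.** *Let $\alpha>4/3$ and $\varepsilon>0$, and let $\sigma$ satisfy (3). On every system and input, PLA uses storage factor $\sigma$ and satisfies*
$$\mathrm{cost}(\mathrm{PLA})\le(\alpha+\varepsilon)\cdot\mathrm{cost}(\mathrm{OPT})+2\sigma\sum_i p_iu_i .$$

*Proof.* Charge each unit $r$ its terms in items 3 and 4 of Lemma 4, and let $i=i(r)$. If OPT loses $r$, then (1) bounds its charge by $h_r+p_i\le\alpha p_i$. If OPT serves $r$, then (2) bounds its charge by
$$h_r+(1-\gamma_r)p_i\le\alpha\mu_r+\varepsilon f_i/(2n).$$
By Lemma 2, the charges total at most $\alpha\cdot\mathrm{penalty}(\mathrm{OPT})+(\alpha+\varepsilon)\cdot\mathrm{transport}(\mathrm{OPT})$. ∎

Two choices of parameters are useful. For $0<\delta\le1$, take $\alpha=4/3+\delta/2$ and $\varepsilon=\delta/2$. Since $\sin^2\vartheta=(3\alpha-4)/(4\alpha-4)=\Omega(\delta)$, PLA has ratio $4/3+\delta$ with
$$\sigma=\log_{4/3}n+O(\delta^{-1/2}).$$
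For smaller storage, take $\varepsilon=1$ and note that $\pi/\vartheta\le4$ when $\alpha\ge2$. This gives
$$\alpha^\star(n,\sigma)\le1+\max\{2,\ (2n+1)^{1/(\sigma-4)}\}\qquad(\sigma\ge5).\tag{4}$$

**Lower Bounds.** Extra storage does not help against unknown supply. The instance of [NCYT26] applies with $u_i=1$.

**Proposition 6.** *For all $n\ge2$ and $\sigma\ge1$, we have $\alpha^\star(n,\sigma)\ge4/3$.*

Our main lower bound concerns joint shipping. Its constructions use one commodity and ample supply.

**Theorem 7.**

1. *For all constants $1<R<R'$, there is a $\sigma_0$ such that $\alpha^\star(n,\sigma)\ge R$ whenever $\sigma\ge\sigma_0$ and $n\ge(R')^\sigma$.*
2. *There is an absolute constant $c>0$ such that, for all positive integers $n,\sigma,\Delta$,*
$$\alpha^\star(n,\sigma)\ge c\,\frac{\Delta}{\sigma+\Delta}\,n^{1/(\sigma+\Delta+3)} .$$

*Proof sketch.* OPT runs one secret route per step, and demand later appears at the sites it visited. Suppose the online policy runs $R$ unrelated routes per step. The deficit at a random site then behaves like a queue with arrival rate $1$ and service rate $R$. It exceeds $\sigma$ with probability about $R^{-\sigma}$, so some site runs out once $n$ is sufficiently larger than $R^\sigma$.

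The difficulty is that the policy could use its storage to wait, learn OPT's routes, and copy them. To prevent this, each route has $K$ parts, which are revealed on $K$ different time scales. When one part is revealed, the faster parts are already out of date and the slower parts are still secret. A copied route then helps on at most two scales in expectation. The full proof is in Appendix A.2.

Together, these bounds give our main result.

**Theorem 8.** *As $\sigma\to\infty$, uniformly over $n\ge2$,*
$$\alpha^\star(n,\sigma)=\max\{4/3,\ n^{1/\sigma}\}^{1+o(1)} .$$
*The deterministic policy PLA attains the upper bound.*

In particular, $\log_{4/3}n$ is a sharp threshold. For fixed $0<c<1$ and $\sigma\sim c\log_{4/3}n$, the optimal ratio converges to $(4/3)^{1/c}$. For $c\ge1$ it converges to $4/3$. For fixed $\sigma\ge5$, the ratio lies between $\Omega(n^{1/(\sigma+4)})$ and $O(n^{1/(\sigma-4)})$.

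## 6 Trees and Multi-Stop Vehicles

Theorem 7 uses specially constructed routes. Nearly logarithmic storage is already necessary in a hierarchical network with fixed charges.

**Proposition 9.** *For all integers $\sigma\ge1$ and $m\ge2$, there is a tree with $n=m^{2\sigma+2}$ sites and a fixed charge per used edge on which every randomized policy with storage factor $\sigma$ has ratio at least $m/(4\sigma+4)$.*

A constant ratio on all trees therefore needs $\sigma=\Omega(\log n/\log\log n)$. One might instead remove all storage limits, as in OSSA. With shared vehicles, this makes a constant ratio impossible.

**Proposition 10.** *Let $n=m^2$, and suppose a vehicle run costs $1$ and leaves one unit at each of at most $m$ sites. With penalty $1$ and unlimited storage for both the policy and OPT, every randomized policy has ratio at least $\sqrt n/2$.*

## 7 Conclusion, discussions, and future directions

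The ratio $4/3$ does not depend on dedicated trucks. With logarithmic extra storage it can be approached for every monotone subadditive shipping cost, and Theorem 8 gives the optimal ratio when less storage is available.

Step 2 of PLA searches for a delivery whose prices cover its cost, which can be computationally hard. An approximate search suffices. Suppose the loop stops only when no set within a single site qualifies and $\mu(S)\le\rho F(y(S))$ holds for all $S$, where $\rho\ge1$. Only the first inequality of Lemma 2 changes, and the ratio becomes $\rho\alpha+\varepsilon$.

Several questions remain open. We do not know the optimal dependence of storage on $\delta$, the exact exponent for fixed $\sigma$, or the sharp threshold for trees and metric tours. Our model also excludes lead times, storage at intermediate depots, and hard limits on the number of vehicles per step.

## References

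- [ABS03] B. Awerbuch, A. Brinkmann, C. Scheideler. Anycasting in adversarial systems: routing and admission control. ICALP, 2003.
- [AL94] B. Awerbuch, T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. STOC, 1994.
- [BKL+13] N. Buchbinder, T. Kimbrel, R. Levi, K. Makarychev, M. Sviridenko. Online make-to-order joint replenishment model: primal-dual competitive algorithms. *Operations Research*, 2013.
- [BO20] T. Bosman, N. Olver. Improved approximation algorithms for inventory management problems. IPCO, 2020.
- [ELP+24] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo, S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809, 2024.
- [KS64] W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.
- [LPS09] J. Lorenz, K. Panagiotou, A. Steger. Optimal algorithms for $k$-search with application in option pricing. *Algorithmica*, 2009.
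- [LUX23] N. M. Le, S. W. Umboh, N. Xie. The power of clairvoyance for multi-level aggregation and set cover with delay. SODA, 2023.
- [MNR25] B. Moseley, A. Niaparast, R. Ravi. Putting off the catching up: online joint replenishment problem with holding and backlog costs. SODA, 2025.
- [MT08] A. Muharremoglu, J. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. *Operations Research*, 2008.
- [NCYT26] T. Y. Neoh, D. Choo, M. Yue, M. Tambe. Online allocation with unknown shared supply. arXiv:2605.07080, 2026.
- [Nee10] M. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. CDC, 2010.
- [ST85] D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 1985.
- [Tou23] N. Touitou. Frameworks for nonclairvoyant network design with deadlines or delay. ICALP, 2023.
- [Yao77] A. Yao. Probabilistic computations: toward a unified measure of complexity. FOCS, 1977.

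## A Deferred proofs

### A.1 Proofs for Section 4

**Proof of Lemma 2.** Let OPT use its stock in first-in, first-out order. Consider its delivery $y$ in step $t$. After this delivery, site $i$ holds at most $u_i$ units. No demand is lost while stock remains, so the demand units served by this delivery are among the next $u_i$ units at the site.

These units lie in distinct slots, and each is the first unit of its slot after step $t$. Let $S$ be the set of their slots, over all sites. Then $y(S)\le y$. By hypothesis 2, their prices on arrival sum to at most the value of $\mu(S)$ at the end of step $t$. By hypothesis 1, this is at most $F(y(S))\le F(y)$. Summing over deliveries gives the first inequality.

For the second, suppose $y_i\ge1$. Since $y_i\le u_i$,
$$u_if_i=F(u_ie_i)\le\lceil u_i/y_i\rceil F(y_ie_i)\le\frac{2u_i}{y_i}F(y).$$
Thus $y_if_i\le2F(y)$ for every $i$, and so $\sum_i y_if_i/(2n)\le F(y)$. Sum over deliveries again. ∎

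**Proof of Lemma 3.** We drop the index $i$ and check (1) and (2) in four cases.

- If $j=0$, then $\gamma_0=1$, and both inequalities follow from the definition of $\mu_1$.
- If $j\ge1$ and $\gamma_j=1$, then $\mu_j\le(1-1/\alpha)p$. Hence $\mu_{j+1}=\alpha\mu_j\le(\alpha-1)p$.
- If $0<\gamma_j<1$, then $\gamma_j\mu_{j+1}=(\alpha-1)p$. The left side of (2) equals $\alpha p-\gamma_jp=\alpha\mu_j$.
- If $\gamma_j=0$, then $\mu_j\ge p$, and both inequalities are immediate.

Put $z_0=1-1/\alpha=1/(4\cos^2\vartheta)$. A rung is fractional exactly when $z=\mu_j/p$ lies in $(z_0,1)$. The next normalized price is then $z_0/(1-z)$. Define
$$g(\psi)=\frac{\sin\psi}{2\cos\vartheta\,\sin(\psi+\vartheta)},\qquad0\le\psi<\pi-\vartheta .$$
The derivative of $g$ has the sign of $\sin\vartheta$, so $g$ is increasing. Also $g(\vartheta)=z_0$ and $g(\pi-2\vartheta)=1$. The identity $2\cos\vartheta\sin(\psi+\vartheta)-\sin\psi=\sin(\psi+2\vartheta)$ gives
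$$\frac{z_0}{1-g(\psi)}=g(\psi+\vartheta)\qquad(\vartheta<\psi<\pi-2\vartheta).$$
So each fractional rung raises the price and advances $\psi$ by $\vartheta$. Prices are therefore nondecreasing along the whole ladder. The fractional rungs correspond to values of $\psi$ in an open interval of length $\pi-3\vartheta$. There are at most $\lceil\pi/\vartheta-3\rceil\le\pi/\vartheta-2$ of them. ∎

**Proof of Lemma 4.**

*Property 1.* A slot moves up only when one of its own units arrives, and moving down never raises its price. At the end of a step, take any set $S$, and let $S^+$ consist of its slots on positive rungs. The loop has stopped, so
$$\mu(S)=\mu(S^+)\le F(y(S^+))\le F(y(S)).$$

*Property 2.* Fix a site $i$. Let $X_i$ be the sum of the rungs of its slots, and let $J\le\pi/\vartheta-2$ be the number of fractional rungs on its ladder. We claim that $X_i\le(\sigma-1)u_i$ at the end of each step. There are three cases.

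- If $f_i=0$, then $F(e_i)=0$, so the loop lowers every slot of the site to rung $0$.
- If $\mu_{i,1}=(\alpha-1)p_i$, then $\gamma_{i,1}<1$. The ladder ends at rung $J+1\le\sigma-1$.
- Otherwise $\mu_{i,1}=\varepsilon f_i/(2n)>0$.

In the last case, $\mu_{i,j}\ge\mu_{i,1}\alpha^{j-1-J}$ for $j\ge1$. Every rung $j\ge0$ therefore satisfies
$$j\le J+1+\log_\alpha(1+\mu_{i,j}/\mu_{i,1}).$$
By Property 1, the average price of the site's slots is at most $f_i$. Concavity of the logarithm and (3) give
$$X_i/u_i\le J+1+\log_\alpha(1+2n/\varepsilon)\le\sigma-1 .$$
This proves the claim.

Put $v_i=\sigma u_i-X_i$. At most $u_i$ units arrive in a step, so $v_i\ge0$ at all times. We show by induction over events that the stock $k_i$ never exceeds $v_i$. This holds initially.

An arriving unit that is served lowers $k_i$ by one and lowers $v_i$ by at most one. After a lost unit, $k_i=0\le v_i$. A replenishment raises $v_i$ by the amount requested and raises $k_i$ by at most that amount. Hence $k_i\le v_i\le\sigma u_i$.

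*Property 3.* By monotonicity and subadditivity, transport is at most the sum of $F(y(S))$ over all loop iterations. Each term is at most $\mu(S)$. So it suffices to charge $\mu_{i,j+1}$ whenever a slot of site $i$ moves from rung $j+1$ to rung $j$.

Each such move is matched by a distinct earlier move from $j$ to $j+1$. There are $\lfloor\gamma_{i,j}N_{i,j}\rfloor$ of those, where $N_{i,j}$ is the final counter value. The total charge is at most
$$\sum_{i,j}N_{i,j}\gamma_{i,j}\mu_{i,j+1}=\sum_rh_r .$$

*Property 4.* Fix a commodity. Sums over $i$ below range over its sites. Let $t_0$ be the last step in which the hub is short of it, with $t_0=0$ if there is none. Let $k_i,v_i$ be the values at the end of step $t_0$, and let $k_i',v_i'$ be the final values.

By the end of step $t_0$, PLA has shipped all the supply that has arrived so far. It has used all but $\sum_ik_i$ of this supply to serve early units. OPT cannot serve more early units than this supply. So PLA loses at most $\sum_ik_i$ more early units than OPT.

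After step $t_0$, all requests are filled. Let $L_i$ be their total at site $i$. The number of late units served there is $k_i+L_i-k_i'$. The number approved is $v_i+L_i-v_i'$. Therefore
$$\#\text{approved}-\#\text{served}=(v_i-k_i)-(v_i'-k_i')\le\sigma u_i-k_i .$$
So the late losses at site $i$ exceed its unapproved late units by at most $\sigma u_i-k_i$.

Among any $N$ consecutive units counted by $N_{i,j}$, at most $(1-\gamma_{i,j})N+1$ are unapproved. The extra $1$ is needed only on fractional rungs, of which each site has at most $\sigma\le\sigma u_i$.

Add the early and late bounds, so that the terms $k_i$ cancel. Multiplying by the commodity's penalty and summing over commodities proves the property. ∎

### A.2 Proofs for Section 5

Each lower bound gives a distribution over inputs and bounds the expected cost of every deterministic policy. By averaging [Yao77], the same bound holds for randomized policies. The costs grow without bound on a fixed system, so the additive term $\beta$ has no effect.

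**Proof of Proposition 6.** We repeat the argument of [NCYT26] to check that it respects the storage limit. Take two sites of one commodity, with $u_i=p_i=1$ and $F(y)=y_2/2$. Supply $s$ arrives in step 1. Site 2 receives one unit of demand in each of the next $s$ steps. With probability $1/2$, site 1 then receives one unit in each of $s$ further steps.

Suppose the policy serves $m$ units at site 2. It pays at least $s-m/2$ on the shorter input and at least $s+m/2$ on the longer one. Its expected cost is at least $s$.

OPT delivers each unit one step before it is needed. It pays $s/2$ on the shorter input by serving site 2, and $s$ on the longer input by serving site 1. Its expected cost is at most $3s/4$. ∎

Both parts of Theorem 7 use the following construction.

**Time scales.** Fix integers $K,M\ge2$. A *round* has $H=M^K$ steps. There are $K$ classes with $N$ sites each. For class $j\in[K]$, partition the round into consecutive intervals in three ways:

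- *episodes* of length $M^j$;
- *phases* of length $M^{j-1}$;
- *blocks* of length $U_j$, where $U_j$ divides $M^{j-1}$.

Thus an episode of class $j$ is a phase of class $j+1$. Sites of class $j$ have base storage $U_j$.

**Shipping cost.** A *design* specifies a set $S_j(B,b)$ of class-$j$ sites for each class $j$, each class-$j$ block $B$, and each label $b\in[K]$. Let $B_j(t)$ be the class-$j$ block containing step $t$.

A *route* is a tuple $(t,b_1,\dots,b_K)\in[H]\times[K]^K$. It can deliver one unit to each site of
$$\bigcup_{j}S_j(B_j(t),b_j).$$
Its *class-$j$ pair* is $(B_j(t),b_j)$. The index $t$ is only part of the route's name: every route can be run in every step.

Let $F(y)$ be the least number of routes, with repetition, that can deliver $y$. Sites that lie in no set receive no demand, and $F$ ignores their coordinates. This function is finite, monotone and subadditive.

**Demand arrival.** In each round, every block of every class draws an independent uniform label. A block together with its drawn label is a *true pair*. Each class-$j$ phase generates demand $U_j$ at every site in the union of the sets of its true pairs. This demand arrives at the start of the step after the phase. Rounds repeat independently, and supply is ample.

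**Definition 11.** A design is *$(R,\xi)$-hard* if the following holds for every class $j$, every episode $E$ of that class, and every labeling of the blocks in $E$. Let $\mathcal M$ be any multiset of at most $R|E|$ class-$j$ pairs, of which at most $\xi|E|$, counted with multiplicity, are true pairs of $E$. Then some class-$j$ site $i$ receives, from the phases of $E$, demand greater than
$$\sigma U_j+\#\{(B,b)\in\mathcal M:\ i\in S_j(B,b)\}.$$
We call such a site a *witness*.

**Lemma 12.** *If an $(R,\xi)$-hard design exists, then*
$$\alpha^\star(KN,\sigma)\ge\frac{R}{1+2R/(K\xi)} .$$

*Proof.* Set the penalty to $p=RH$.

*Upper bounding the cost of OPT.* In step $t$ of a round, run the route with index $t$ and the true labels. If a class-$j$ site will receive demand from the current phase, deliver to it only during the first block of that phase whose true set contains it. The site then gets exactly $U_j$ units, which the phase's demand consumes. This plan respects base storage, loses nothing, and costs at most $H$ per round.

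*Bounding the use of true pairs.* Fix a deterministic policy. Decompose each of its deliveries $\ell$ into $F(\ell)$ routes by a fixed rule. A route run in step $\tau$ *hits* class $j$ if its class-$j$ pair is a true pair of the class-$j$ episode containing $\tau$.

Consider a route with index $t$ run in step $\tau$, and condition on what the policy has seen. Let $j_0$ be the smallest class for which $t$ and $\tau$ lie in the same episode.

- For $j<j_0$, the route does not hit class $j$, because $B_j(t)$ lies outside the current episode.
- For $j>j_0$, the block $B_j(t)$ lies in the current class-$j$ phase. That phase has generated no demand yet, so the block's label is still uniform. The route hits class $j$ with probability $1/K$.

Each route therefore makes at most two hits in conditional expectation. If the policy runs $P$ routes and makes $G$ hits in a round, then $\mathbb E[G]\le2\,\mathbb E[P]$.

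*Lower bounding the cost of the policy.* Suppose none of the demand generated in a round is lost. Consider an episode $E$ of class $j$. Just before the first replenishment in $E$, each class-$j$ site holds at most $\sigma U_j$ units. The demand generated by $E$ must be served from this stock and from routes run during $E$.

The class-$j$ pairs of these routes thus admit no witness. By hardness, either more than $R|E|$ routes are run during $E$, or more than $\xi|E|$ of them hit class $j$. In both cases,
$$\frac{\#\text{routes in }E}{R}+\frac{\#\text{class-}j\text{ hits in }E}{\xi}\ge|E| .$$
Summing over episodes and classes gives $KP/R+G/\xi\ge KH$. Taking expectations,
$$\Big(\frac1R+\frac2{K\xi}\Big)\mathbb E[P]\ge H\Pr[\text{no loss}].$$
The expected cost of the round is at least
$$\mathbb E[P]+RH\Pr[\text{some loss}]\ge\frac{RH}{1+2R/(K\xi)} .\qquad∎$$

It remains to construct hard designs with few sites.

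**Lemma 13.** *Fix $R>1$. For every sufficiently small $\eta>0$, and every $\sigma$ that is sufficiently large given $R$ and $\eta$, there is an $(R,\eta^2)$-hard design with*
$$K=\lceil2R/\eta^3\rceil\qquad\text{and}\qquad KN\le R^\sigma e^{O(\eta\sigma)} .$$
*The implied constant depends only on $R$.*

*Proof.* Take $U_j=1$ for all $j$, and set
$$\Lambda=\frac{\sigma}{R-1},\qquad M=\lceil\Lambda/\eta\rceil,\qquad x=\lfloor\Lambda\rfloor,\qquad z=x+\sigma+1=R\Lambda+O(1).$$
Consider class $j$, and let $W=M^{j-1}$ be its phase length. For each site and each pair of this class, draw an independent Poisson variable with mean $\eta/W$. Put the site in the pair's set if this variable is positive.

Fix an episode $E$, a labeling, a multiset $\mathcal M$ as in Definition 11, and one site. The site is a witness if it receives demand at least $z$ and lies in at most $x$ of the sets of $\mathcal M$, counted with multiplicity. We bound the probability of this event from below.

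*Large demand.* Call a true pair of $E$ *missed* if it does not occur in $\mathcal M$. At most $\eta^2MW$ true pairs are not missed. Hence at least $M'=\lceil(1-\eta)M\rceil$ phases each contain at least $(1-\eta)W$ missed pairs.

Let $Z$ count the phases in which the site lies in the set of a missed pair. The site's demand is at least $Z$. Moreover, $Z$ stochastically dominates $\mathrm{Bin}(M',\theta)$, where $\theta=1-e^{-(1-\eta)\eta}$. We have
$$(M'-z)\theta\ge(1-O(\eta))\Lambda,\qquad(1-\theta)^{M'}\ge e^{-\eta M}\ge e^{-\Lambda-1}.$$
Therefore
$$\Pr[Z\ge z]\ge\frac{((M'-z)\theta)^z}{z!}(1-\theta)^{M'}\ge e^{-O(\eta\sigma)}\,e^{-\Lambda}\frac{\Lambda^z}{z!}.\tag{5}$$

*Few deliveries.* Let $L=\lfloor RMW\rfloor$. List the site's Poisson variables for the distinct pairs in $\mathcal M$. Pad the list with independent variables of the same mean to obtain $Y_1,\dots,Y_L$. Let $m_l$ be the multiplicity of the $l$th pair, with $m_l=0$ for padding. Then $\sum_lm_l\le L$, and the site lies in at most $V=\sum_lm_lY_l$ of the sets of $\mathcal M$.

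The sum $Y=\sum_lY_l$ is Poisson with mean $L\eta/W=R\Lambda+O(1)$. By symmetry, $\mathbb E[Y_l\mid Y=x]=x/L$, so $\mathbb E[V\mid Y=x]\le x$. Markov's inequality gives $\Pr[V\le x\mid Y=x]\ge1/(x+1)$. Hence
$$\Pr[V\le x]\ge\Omega(1/\sigma)\,e^{-R\Lambda}\frac{(R\Lambda)^x}{x!}.\tag{6}$$

*Combining.* The variables $Z$ and $V$ are independent, since they depend on disjoint sets of pairs. The main factors in (5) and (6) multiply to
$$R^{x-z}\cdot\Big(e^{-R\Lambda}\frac{(R\Lambda)^z}{z!}\Big)\cdot\Big(e^{-\Lambda}\frac{\Lambda^x}{x!}\Big).$$
Each bracket is the probability of a Poisson value within $O(1)$ of its mean. By Stirling's formula, each is $\Omega(\sigma^{-1/2})$. Since $x-z=-\sigma-1$, the site is a witness with probability at least $q=R^{-\sigma}e^{-O(\eta\sigma)}$.

Different sites are independent, so there is no witness with probability at most $e^{-qN}$. The number of choices of class, episode, labeling and multiset is at most
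$$T=KH\cdot K^H\cdot(HK+1)^{RH}.$$
Since $K$ is fixed and $H=M^K$, the quantity $\ln T$ is bounded by a polynomial in $\sigma$. Take $N=\lceil(1+\ln T)/q\rceil$. By a union bound, a hard design exists. For large $\sigma$, we have $KN\le R^\sigma e^{O(\eta\sigma)}$. ∎

**Lemma 14.** *Let $M=\sigma+\Delta$, let $Q\ge2$ be an integer, and put $K=2Q$ and $\xi=\Delta/(4M)$. There is a $(\xi Q,\xi)$-hard design with $KN\le CMQ^{M+3}$, where $C$ is an absolute constant.*

*Proof.* Take $U_j=M^{j-1}$, so that each episode consists of $M$ blocks and each block is a phase. Put each site in each set of its class independently with probability $1/Q$.

Fix a class, an episode $E$ and a labeling. Let $I$ be the intersection of the $M$ true sets, and let $\lambda=NQ^{-M}$ be its expected size. We require
$$|I|\ge\tfrac34\lambda,\qquad|I\cap S_j(B,b)|\le\tfrac32\lambda/Q$$
for every pair $(B,b)$ that is not a true pair of $E$. By Chernoff bounds, each requirement fails with probability at most $e^{-\lambda/(32Q)}$.

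Over all choices, there are at most $KH\cdot K^M(HK+1)=e^{O(MQ)}$ requirements. So they can all be met with $N=C'MQ^{M+2}$, for a large absolute integer constant $C'$.

Now take $\mathcal M$ as in Definition 11. A pair that is not a true pair of $E$ covers at most a $2/Q$ fraction of $I$. Hence the average site of $I$ lies in at most
$$\xi|E|+\frac2Q\,\xi Q|E|=3\xi MU_j<\Delta U_j$$
sets of $\mathcal M$. Every site of $I$ receives demand $MU_j=\sigma U_j+\Delta U_j$. So $I$ contains a witness. ∎

**Proof of Theorem 7.** For part 1, choose $R_0\in(R,R')$ and apply Lemma 13 with $R_0$. Choose $\eta$ so small that $R_0/(1+\eta)\ge R$ and the design has at most $(R')^\sigma$ sites. Since $2R_0/(K\eta^2)\le\eta$, Lemma 12 gives ratio at least $R$.

For part 2, let $M=\sigma+\Delta$ and $Q=\lfloor(n/(CM))^{1/(M+3)}\rfloor$. Note that $(CM)^{1/(M+3)}=O(1)$. If $Q<2$, then $n^{1/(M+3)}=O(1)$, and the claim follows from $\alpha^\star\ge1$. Otherwise, Lemmas 12 and 14 give
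$$\alpha^\star(n,\sigma)\ge\frac{\xi Q}{2}=\frac{\Delta Q}{8M}=\Omega\Big(\frac\Delta M\,n^{1/(M+3)}\Big).\qquad∎$$

**Proof of Theorem 8.** Put $\varrho=n^{1/\sigma}$. By passing to subsequences, it suffices to consider sequences with $\sigma\to\infty$ and $\varrho\to\varrho_\infty\in[1,\infty]$.

Suppose $\varrho_\infty$ is finite. Fix $\alpha>\max\{4/3,\varrho_\infty\}$ and $\varepsilon>0$. The right side of (3) is $\sigma\log_\alpha\varrho+O(1)$, which is eventually below $\sigma$. Theorem 5 then gives ratio $\alpha+\varepsilon$. Proposition 6 and part 1 of Theorem 7 give the matching lower bound. Hence $\alpha^\star\to\max\{4/3,\varrho_\infty\}$.

Suppose $\varrho_\infty=\infty$. Then (4) gives $\alpha^\star\le\varrho^{1+o(1)}$. For fixed $\eta\in(0,1)$, part 2 of Theorem 7 with $\Delta=\lceil\eta\sigma\rceil$ gives
$$\alpha^\star\ge\Omega(\eta)\,\varrho^{1/(1+\eta)-o(1)}.$$
Since $\eta$ is arbitrary, $\ln\alpha^\star/\ln\varrho\to1$. ∎

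### A.3 Proofs for Section 6

**Proof of Proposition 9.**

*Instance parameters.* Let $D=\sigma+1$. The sites are the strings of length $D$ over the alphabet $[m]\times[m]$, with $u_i=p_i=1$ and ample supply. The network is the tree of prefixes, with the hub attached above the empty prefix. The edge above a prefix of length $l$ has charge $m^{-l}$. Thus
$$F(y)=\sum_{l=0}^Dm^{-l}\cdot\#\{\text{length-}l\text{ prefixes of sites with }y_i>0\}.$$

*Demand arrival.* A *pool of rank $j$* is the set of $m^{2j}$ sites with given last $D-j$ letters. A round processes the unique pool of rank $D$. A pool of rank $j$ is processed as follows.

1. In one step, each of its sites receives one unit of demand. If $j=D$, this step has no demand.
2. If $j\ge1$, then for $c=1,\dots,m$ in turn, draw $b\in[m]$ uniformly and process the subpool whose $j$th letter is $(c,b)$.

*Upper bounding the cost of OPT.* In the step of a pool of rank $j\ge1$, deliver one unit to each site of its $m$ chosen subpools. These sites are empty at that moment, and this plan serves all demand. There are $m^{2j-1}$ such sites, so the delivery costs at most
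$$\sum_{l\ge0}m^{-l}\min\{m^{2l},m^{2j-1}\}\le4m^{j-1}.$$
A round processes $m^{D-j}$ pools of rank $j$. It therefore costs at most $4Dm^{D-1}$.

*Lower bounding the cost of the policy.* Call the $m^D$ sites processed at rank $0$ *targets*. Each receives $D>\sigma$ units of demand in the round. So it either loses a unit or gets a delivery during the round, before its own rank-$0$ step.

At any step, call the current pool and its ancestors *active*. Suppose the smallest active pool containing a site has rank $l$. Given the history, the site is processed at rank $0$ later in the round with probability at most $m^{-l}$, since this requires $l$ fresh draws to match its letters.

Sites in a pool of rank $l$ have distinct prefixes of length $l$. Hence a delivery $y$ reaches at most $F(y)$ future targets in conditional expectation. The expected cost of a round is therefore at least $m^D$, which gives ratio $m/(4D)$. ∎

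**Proof of Proposition 10.** Divide the sites into $m$ groups of size $m$, and let supply be ample. Step 1 has no demand. Then, for each group in turn, one uniformly random site of that group receives one unit of demand per step for $L$ steps. OPT supplies all $m$ chosen sites in step 1 with $L$ runs.

Each run of an online policy delivers at most one unit to the chosen site of the current group. Each of its other stops is the chosen site of a later group with conditional probability at most $1/m$. So a run delivers at most two useful units in expectation. Total demand is $mL$, and each lost unit costs $1$. The policy's expected cost is therefore at least $mL/2$. Letting $L\to\infty$ proves the claim. ∎
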